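# On the exact worst-case error of the range-relaxed iterated Tikhonov method for linear ill-posed equations in Banach spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the *nonstationary iterated Tikhonov* (nIT) method with a convex penalty for linear ill-posed equations between arbitrary Banach spaces. The Lagrange multipliers are chosen *a posteriori*, as proposed by Machado, Margotti and Leitão: the residual stays above the noise level δ, and each step reduces its excess over δ to at most a fraction η. Under a variational source condition with a concave index function, we find a closed formula for the worst-case Bregman error of each iterate in terms of the residual norms. The worst case is taken over all spaces, operators and penalties. The analysis has three further outcomes. (i) For lower semi-continuous, uniformly convex penalties, the method is a regularization in norm without reflexivity, smoothness, a lower safeguard on the residual ratio, or a stopping rule. (ii) Under a Hölder source condition of order ν, the worst-case Bregman error at the discrepancy index is $O(\delta^\nu)$ if and only if $\nu<\ln(2\eta/(1+\eta))/\ln\eta$. (iii) If the fractions tend to zero along the iteration, the rate $O(\delta^\nu)$ holds for every $\nu<1$ in every Banach space.

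## 1. Introduction

This article concerns the accuracy of the *nonstationary iterated Tikhonov* (nIT) method when its Lagrange multipliers are selected by prescribing a range for the next residual. We determine exactly how large the error can be for a given history of residual norms.

The *inverse problem* is the operator equation
$$Ax=y, \tag{1}$$
where $A:X\to Y$ is a bounded linear map between real Banach spaces. In place of $y$, we are given data $y^\delta$ and a number $\delta\ge0$ with
$$\|y^\delta-y\|\le\delta. \tag{2}$$
Starting from $x_0$, the method computes $x_k$ by minimizing a multiple of $\|Ax-y^\delta\|^r$ plus the Bregman distance to $x_{k-1}$ induced by a convex penalty $f$. In the *range-relaxed* version, any multiplier is accepted for which the residuals $\rho_k:=\|Ax_k-y^\delta\|$ satisfy
$$0<\rho_k-\delta\le\eta\,(\rho_{k-1}-\delta), \tag{3}$$
where $\eta\in(0,1)$ is fixed.

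For multipliers chosen *a priori*, see [2] in Hilbert spaces and [3,4] in Banach spaces. The range-relaxed choice was introduced in Hilbert spaces in [5] and extended to Banach spaces by Machado, Margotti and Leitão [1]; see [6] for related schemes for nonlinear problems. The main result of [1], Theorem 4.9, gives norm convergence as $\delta\to0$ under the discrepancy principle. It assumes a uniformly convex penalty, reflexive spaces, a locally uniformly smooth $Y$, and the additional safeguard $\rho_k-\delta\ge\eta_0(\rho_{k-1}-\delta)$ with $\eta_0>0$. Its proof extracts subsequences and gives no error estimate.

Rates for iterations with convex penalties are available when $Y$ is a Hilbert space. Frick and Grasmair [7] treat the nIT iteration, assuming bounded multipliers when the discrepancy principle is used; gradient type methods are treated in [8,9]. For Banach data spaces, rates are known for a single Tikhonov step [10,11], and higher order rates for a fixed number of steps are studied in [13]. We are not aware of a published error estimate for the method of [1] in Banach data spaces.

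### 1.1. *Main results: presentation and interpretation*

Let $F$ be the Bregman distance to $x_0$, and let $x^\dagger$ minimize $F$ among the solutions of (1). Following [10–12], we measure the error by $D_n:=D_{\xi_n}f(x^\dagger,x_n)$, where $\xi_n$ is the subgradient generated by the method, and we use the source condition
$$F(x^\dagger)-F(x)\le\psi(\|Ax-y\|)\qquad\text{for all }x\in X, \tag{4}$$
with $\psi$ concave and nondecreasing. Write $\psi_k:=\psi(\rho_k+\delta)$.

**(1) The exact worst-case error.** If $\rho_0>\dots>\rho_n>\delta$ and $n\ge1$, then
$$D_n\le B_n:=\psi_n+\frac{\rho_n+\delta}{2\rho_n}\sum_{k=1}^{n-1}(\psi_k-\psi_{k+1})\prod_{j=k+1}^n\frac{2\rho_j}{\rho_{j-1}+\rho_j} \tag{5}$$
in all Banach spaces (Theorem 4.2). If $\psi$ is also continuous and strictly increasing with $\psi(0)=0$, then $B_n$ is exactly the supremum of $D_n$ over all problems with these values of $\psi,\delta,\rho_0,\dots,\rho_n$ (Theorem 5.2). We also determine the exact worst case of $F(x_n)-F(x^\dagger)$ for $n\ge2$.

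**(2) Regularization.** If $f$ is lower semi-continuous and uniformly convex, the conclusion of [1, Theorem 4.9] holds in arbitrary Banach spaces and without the safeguard. It holds uniformly over all iterates from the discrepancy index onwards. For a general convex $f$, provided the iterates exist, the Bregman error converges to the duality gap of the problem (Theorem 4.5).

**(3) The role of η.** Put
$$\alpha=\alpha(\eta):=\frac{\ln\big(2\eta/(1+\eta)\big)}{\ln\eta}\in(1/2,1). \tag{6}$$
For $\psi(t)=Kt^\nu$ with $0<\nu\le1$, and a fixed bound on $\|Ax_0-y\|$, the worst-case error at the discrepancy index has exact order $\delta^\nu$, $\delta^\alpha|\ln\delta|$ or $\delta^\alpha$, according as $\nu<\alpha$, $\nu=\alpha$ or $\nu>\alpha$ (Corollaries 4.6 and 5.3). The exponent $\alpha$ cannot be raised even if constants may depend on the problem (Theorem 5.5). If $\eta$ is replaced by any fixed sequence $\eta_k\to0$, however, the rate $O(\delta^\nu)$ holds for all $\nu<1$, whatever the geometry of $Y$ (Corollary 4.6).

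The lower bounds use $\ell^p$ data spaces with large $p$. We do not claim that (5) is sharp in each individual space $Y$.

The upper bound couples the error with the accumulated length of the dual steps. Couplings of this kind appear in the analysis of greedy algorithms by DeVore and Temlyakov [14], and of descent in general norms by Richtárik and Qian [15]. The lower bound uses the idea of convex interpolation from performance estimation [16,17].

### 1.2. *Outline of the article*

Section 2 collects facts from convex analysis, and Section 3 defines the method. Section 4 contains the error estimates and the regularization theorem. In Section 5 we construct problems showing that the estimates are sharp. Section 6 closes with some remarks.

## 2. Background material

We refer to [18] for the standard facts in this section. Let $f:X\to(-\infty,\infty]$ be proper and convex. For $\xi\in\partial f(\hat x)$, the *Bregman distance* is
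$$D_\xi f(x,\hat x):=f(x)-f(\hat x)-\langle\xi,x-\hat x\rangle\ge0 .$$
For $r\ge1$, the *duality mapping* $J_r$ is the sub-differential of $r^{-1}\|\cdot\|^r$ on $Y$. It may be set-valued. For $v\ne0$, we have $u\in J_r(v)$ if and only if $\|u\|=\|v\|^{r-1}$ and $\langle u,v\rangle=\|v\|^r$.

We need two facts about a proper convex function $g$ on $X$.

- *Optimality condition.* For $\lambda\ge0$, a point $x$ minimizes $g+\lambda r^{-1}\|A\cdot-y^\delta\|^r$ if and only if $-\lambda A^*u\in\partial g(x)$ for some $u\in J_r(Ax-y^\delta)$.
- *Multiplier rule.* Suppose that $x$ minimizes $g$ on $\Omega_\mu:=\{v:\|Av-y^\delta\|\le\mu\}$, and that some point of $\mathrm{Dom}(g)$ has residual smaller than $\mu$. Then $x$ minimizes $g+\lambda r^{-1}\|A\cdot-y^\delta\|^r$ for some $\lambda\ge0$.

The function $f$ is *uniformly convex* if there is a continuous, strictly increasing $\varphi$ with $\varphi(0)=0$ such that
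$$f(tx+(1-t)v)+t(1-t)\varphi(\|x-v\|)\le tf(x)+(1-t)f(v)$$
for all $x,v\in X$ and $t\in(0,1)$. In that case
$$\varphi(\|x-\hat x\|)\le D_\xi f(x,\hat x). \tag{7}$$
The next lemma, a standard completeness argument, takes the place of reflexivity.

**Lemma 2.1:** *Let $g\ge0$ be lower semi-continuous (l.s.c.) and uniformly convex. Let $C_1\supseteq C_2\supseteq\cdots$ be closed convex sets such that $m_i:=\inf_{C_i}g$ has a finite limit $m$. Then $g$ has a unique minimizer on $\bigcap_iC_i$, and the minimum equals $m$.*

**Proof:** Choose $v_i\in C_i$ with $g(v_i)\le m_i+1/i$. For $l\ge i$, the midpoint of $v_i$ and $v_l$ lies in $C_i$, so
$$\tfrac14\varphi(\|v_i-v_l\|)\le m-m_i+1/i .$$
Hence $(v_i)$ is a Cauchy sequence. Its limit $v$ belongs to every $C_i$, and $g(v)\le m$. Since $g\ge m$ on the intersection, $v$ is a minimizer. It is unique by strict convexity. ∎

## 3. The nIT method

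Fix $r\ge1$. Our standing assumptions are:

(A.1) $f$ is proper and convex, and $\xi_0\in\partial f(x_0)$. We write $F:=D_{\xi_0}f(\cdot,x_0)$.

(A.2) $x^\dagger\in\mathrm{Dom}(f)$ solves (1) and minimizes $F$ among all solutions.

If $f$ is l.s.c. and uniformly convex, Lemma 2.1 provides a unique such $x^\dagger$ as soon as (1) has a solution in $\mathrm{Dom}(f)$.

A *source function* is a concave, nondecreasing $\psi:[0,\infty)\to[0,\infty)$ satisfying (4). One always exists, namely the bounded function
$$\psi^\dagger(t):=F(x^\dagger)-\inf\{F(x):\|Ax-y\|\le t\}. \tag{8}$$
It is concave because the infimum is convex in $t$. An *index function* is a concave, continuous, strictly increasing function on $[0,\infty)$ that vanishes at $0$.

An *nIT step* from $(x_{k-1},\xi_{k-1})$ is a choice of $\lambda_k\ge0$, $x_k\in X$ and $u_k\in J_r(Ax_k-y^\delta)$ such that
$$\xi_k:=\xi_{k-1}-\lambda_kA^*u_k\in\partial f(x_k). \tag{9}$$
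By the optimality condition, such a $u_k$ exists exactly when $x_k$ minimizes the Tikhonov functional
$$\lambda_kr^{-1}\|Ax-y^\delta\|^r+D_{\xi_{k-1}}f(x,x_{k-1}).$$
A *run* is a sequence of nIT steps whose residuals decrease strictly and remain larger than $\delta$. We suppress the dependence of the iterates on $y^\delta$.

The following version of [1, Lemmas 3.1 and 3.2] shows that the next residual can be prescribed.

**Lemma 3.1:** *Let $\delta<\mu<\rho_{k-1}$. If $g:=D_{\xi_{k-1}}f(\cdot,x_{k-1})$ attains its minimum on $\Omega_\mu$, there is an nIT step with $\rho_k=\mu$. The minimum is attained whenever $f$ is l.s.c. and uniformly convex.*

**Proof:** Moving a minimizer along the segment towards $x_{k-1}$ does not increase $g$. Hence there is a minimizer with residual $\mu$. The point $x^\dagger\in\mathrm{Dom}(g)$ has residual at most $\delta<\mu$, so the multiplier rule and the optimality condition give (9). The last assertion is Lemma 2.1 with $C_i=\Omega_\mu$. ∎

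---

[1] choose $x_0$, $\xi_0\in\partial f(x_0)$ and $\eta\in(0,1)$;

[2] if $\rho_0\le\delta$, return $x_0$;

[3] for $k=1,2,\dots$, perform any nIT step (9) whose residual satisfies (3).

**Algorithm 1:** The range-relaxed nIT method.

---

For $\delta>0$ and a fixed $\tau>1$, the *discrepancy index* is
$$k(\delta):=\min\{k\ge0:\rho_k\le\tau\delta\}.$$
It is finite by (3). When $f$ is merely convex, our statements presuppose that the iterates in question exist.

**Remark 3.2:** Our $\eta$ corresponds to $1-\eta$ in [1, Algorithm 1] and to $\eta_1$ in [1, Definition 4.7]. Thus every sequence covered by [1, Theorem 4.9] is generated by Algorithm 1 above. We allow any $u_k$ satisfying (9), and we allow the iteration to continue beyond $k(\delta)$.

## 4. Convergence analysis

Fix a run and a source function $\psi$. We use the notation
$$a_k:=\rho_k-\delta,\qquad b_k:=\rho_k+\delta,\qquad \psi_k:=\psi(b_k),\qquad z_k:=Ax_k-y .$$
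The length and the direction of the $k$-th dual step are $s_k:=\lambda_k\rho_k^{r-1}$ and $j_k:=\rho_k^{1-r}u_k$. Put
$$S_k:=\sum_{m=1}^ks_m,\qquad \zeta_k:=-\sum_{m=1}^ks_mj_m .$$
Then $\|j_k\|=1$, $\|\zeta_k\|\le S_k$ and $\xi_k=\xi_0+A^*\zeta_k$. Consequently
$$D_k=F(x^\dagger)-F(x_k)+\langle\zeta_k,z_k\rangle. \tag{10}$$

**Proposition 4.1:** *For $k\ge1$,*
$$D_k+a_ks_k\le\min\{D_{k-1},\ \psi_k+b_kS_{k-1}\}, \tag{11}$$
$$-\psi_k\le F(x_k)-F(x^\dagger)\le b_kS_{k-1}. \tag{12}$$

**Proof:** By (2), we have $\|z_k\|\le b_k$ and $\langle j_k,z_k\rangle=\rho_k+\langle j_k,y^\delta-y\rangle\ge a_k$. As in [1, Proposition 4.3], expanding the Bregman distances gives
$$D_{k-1}-D_k=D_{\xi_{k-1}}f(x_k,x_{k-1})+s_k\langle j_k,z_k\rangle\ge a_ks_k .$$
Next, (10) yields
$$D_k+F(x_k)-F(x^\dagger)=\langle\zeta_{k-1},z_k\rangle-s_k\langle j_k,z_k\rangle\le b_kS_{k-1}-a_ks_k .$$
The remaining assertions follow from this, (4) and $D_k\ge0$. ∎

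We now take a particular convex combination of the two bounds in (11). Define
$$\theta_k:=\frac{2\rho_k}{\rho_{k-1}+\rho_k},\qquad \omega_k:=\frac{b_k}{\rho_{k-1}+\rho_k},$$
so that $0<\omega_k<\theta_k<1$. Since $\rho_{k-1}+\rho_k=a_{k-1}+b_k$ and $2\rho_k=a_k+b_k$,
$$(1-\theta_k)b_k+a_k=\theta_ka_{k-1},\qquad (1-\omega_k)b_k=\omega_ka_{k-1}. \tag{13}$$
Set $M_1:=\psi_1$ and $M_k:=\theta_kM_{k-1}+(1-\theta_k)\psi_k$ for $k\ge2$. By induction,
$$M_n=\psi_n+\sum_{k=1}^{n-1}(\psi_k-\psi_{k+1})\prod_{j=k+1}^n\theta_j. \tag{14}$$
Comparison with (5) shows that $B_1=\psi_1$, that $B_n\le M_n$, and that
$$B_n=\omega_nM_{n-1}+(1-\omega_n)\psi_n\qquad(n\ge2). \tag{15}$$

**Theorem 4.2 (Error estimate):** *Assume (A.1) and (A.2), and let $\psi$ be a source function. Every run satisfies*
$$D_n\le B_n\quad(n\ge1),\qquad F(x_n)-F(x^\dagger)\le\frac{b_n}{a_{n-1}}M_{n-1}\quad(n\ge2).$$

**Proof:** Let $L_k:=D_k+a_kS_k$. By (11), $L_1\le\psi_1$. For $k\ge2$, (11) and (13) give
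$$\begin{aligned}
L_k&=(D_k+a_ks_k)+a_kS_{k-1}\\
&\le\theta_kD_{k-1}+(1-\theta_k)(\psi_k+b_kS_{k-1})+a_kS_{k-1}\\
&=\theta_kL_{k-1}+(1-\theta_k)\psi_k .
\end{aligned}$$
Therefore $L_k\le M_k$ for all $k\ge1$. In particular, $D_1\le B_1$. For $n\ge2$, the same two relations yield
$$D_n\le\omega_nD_{n-1}+(1-\omega_n)(\psi_n+b_nS_{n-1})=\omega_nL_{n-1}+(1-\omega_n)\psi_n\le B_n .$$
Finally, $a_{n-1}S_{n-1}\le L_{n-1}\le M_{n-1}$, and (12) gives the second estimate. ∎

Condition (3) has not been used so far. It enters through the next lemma, where $\alpha$ is given by (6). Note that $1/2<\alpha<1$, because $\eta<2\eta/(1+\eta)<\sqrt\eta$, and that $\alpha(\eta)\to1$ as $\eta\to0$.

**Lemma 4.3:** *In every run, $\theta_k\le2b_k/b_{k-1}$. If $a_k\le\eta a_{k-1}$, then $\theta_k\le(b_k/b_{k-1})^\alpha$. If $a_k=\eta a_{k-1}$, then also $\theta_k\ge(\rho_k/\rho_{k-1})^\alpha$.*

**Proof:** The first claim follows from $\rho_k\le b_k$ and $\rho_{k-1}+\rho_k\ge b_{k-1}$.

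Let $g(t):=2t/(1+t)$. The function $u\mapsto\ln g(e^u)-\alpha u$ is concave and vanishes at $\ln\eta$ and at $0$. Hence $g(t)\le t^\alpha$ on $(0,\eta]$ and $g(t)\ge t^\alpha$ on $[\eta,1]$. If $a_k=\eta a_{k-1}$, then $\rho_k/\rho_{k-1}\ge\eta$. As $\theta_k=g(\rho_k/\rho_{k-1})$, this proves the third claim.

For the second, put $t:=b_k/b_{k-1}$ and $m:=\min\{t,\eta\}$. Then $a_k\le mb_{k-1}$, so
$$\theta_k=1-\frac{b_{k-1}-b_k}{b_{k-1}+a_k}\le\frac{t+m}{1+m}.$$
If $t\le\eta$, the right-hand side is $g(t)\le t^\alpha$. If $t\ge\eta$, it is $(t+\eta)/(1+\eta)$. This is the chord of the concave function $t^\alpha$ over $[\eta,1]$, so it is again at most $t^\alpha$. ∎

For $R>0$, define the nondecreasing concave function
$$\Psi(t):=\alpha\int_1^\infty\psi(\min\{tu,R\})\,u^{-1-\alpha}\,du. \tag{16}$$

**Proposition 4.4:** *Let $\psi$ be a source function and let $R\ge\|Ax_0-y\|$. Every iterate of Algorithm 1 satisfies $D_n\le\Psi(\rho_n+\delta)$. If $\delta>0$, then*
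$$\sup_{n\ge k(\delta)}D_n\le\Psi((1+\tau)\delta),\qquad |F(x_{k(\delta)})-F(x^\dagger)|\le\frac{2\tau}{\tau-1}\Psi((1+\tau)\delta). \tag{17}$$

**Proof:** For every $x$ we have $F(x^\dagger)-F(x)\le F(x^\dagger)-F(x_0)\le\psi(R)$. Thus $\psi(\min\{\cdot,R\})$ is also a source function, and we replace $\psi$ by it. Then $\psi\le\Psi$, and $D_0=F(x^\dagger)\le\psi_0\le\Psi(b_0)$.

Let $n\ge1$. For $t\ge b_n$, denote by $[t]$ the largest of $b_1,\dots,b_n$ that does not exceed $t$. Then
$$\psi([t])=\psi_n+\sum_{k=1}^{n-1}(\psi_k-\psi_{k+1})\mathbf 1_{\{t\ge b_k\}},$$
and integration gives
$$\psi_n+\sum_{k=1}^{n-1}(\psi_k-\psi_{k+1})\Big(\frac{b_n}{b_k}\Big)^\alpha=\alpha\int_1^\infty\psi([b_nu])\,u^{-1-\alpha}\,du. \tag{18}$$
By (14) and Lemma 4.3, $M_n$ is at most the left-hand side. Since $[t]\le t$, we obtain $D_n\le B_n\le M_n\le\Psi(b_n)$. The first part of (17) follows.

Now let $n=k(\delta)$. By (4), $F(x_n)-F(x^\dagger)\ge-\Psi(b_n)$. If $n\le1$, then $F(x_n)\le F(x^\dagger)$, by $F(x_0)=0$ or by (12). If $n\ge2$, then $a_{n-1}>(\tau-1)\delta$ and $b_n\le(\tau+1)\delta$. Theorem 4.2 and (15) give
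$$F(x_n)-F(x^\dagger)\le\Big(1+\frac{b_n}{a_{n-1}}\Big)\omega_nM_{n-1}\le\frac{2\tau}{\tau-1}B_n ,$$
which completes the proof. ∎

Let $\gamma:=\lim_{t\downarrow0}\psi^\dagger(t)$. This is the duality gap of the problem of minimizing $F$ subject to (1).

**Theorem 4.5 (Regularization):** *Let $X$ and $Y$ be arbitrary Banach spaces, assume (A.1) and (A.2), and fix $\eta\in(0,1)$ and $\tau>1$. The following limits hold as $\delta\downarrow0$, uniformly over the data satisfying (2) and over the choices made in Algorithm 1.*

1. *$\sup_{n\ge k(\delta)}|D_n-\gamma|\to0$. In particular, the Bregman error tends to zero if and only if $\gamma=0$.*
2. *If $\gamma=0$, then $F(x_{k(\delta)})\to F(x^\dagger)$.*
3. *If $f$ is l.s.c. and uniformly convex, then Algorithm 1 is well defined, $\gamma=0$, and*
$$\sup_{n\ge k(\delta)}\|x_n-x^\dagger\|\to0 .$$

**Proof:** Apply Proposition 4.4 with $\psi=\psi^\dagger$. By dominated convergence, $\Psi(t)\to\gamma$ as $t\downarrow0$. On the other hand, $A^*\zeta_n\in\partial F(x_n)$ and (10) imply
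$$F(x^\dagger)-F(x)\le D_n-\langle\zeta_n,Ax-y\rangle\qquad(x\in X).$$
Hence $\psi^\dagger(t)\le D_n+t\|\zeta_n\|$ for all $t>0$, and so $\gamma\le D_n$. Together with (17), this proves assertions 1 and 2.

Under the hypotheses of assertion 3, the steps exist by Lemma 3.1. Lemma 2.1, with $g=F$ and $C_i=\{x:\|Ax-y\|\le1/i\}$, shows that $\gamma=0$. Norm convergence now follows from (7). ∎

By Remark 3.2, assertion 3 contains [1, Theorem 4.9].

**Corollary 4.6 (Convergence rates):** *Suppose that (4) holds with $\psi(t)=Kt^\nu$, where $0<\nu\le1$. The following estimates hold as $\delta\downarrow0$, uniformly for $n\ge k(\delta)$.*

1. *For Algorithm 1,*
$$D_n=\begin{cases}O(\delta^\nu),&\nu<\alpha,\\ O(\delta^\alpha|\ln\delta|),&\nu=\alpha,\\ O(\delta^\alpha),&\nu>\alpha.\end{cases}$$
2. *Suppose that (3) holds with $\eta_k$ in place of $\eta$, for a fixed sequence $(\eta_k)\subset(0,1)$ with $\eta_k\to0$. Then $D_n=O(\delta^\nu)$ if $\nu<1$, and $D_n=O(\delta^{1-\varepsilon})$ for every $\varepsilon>0$ if $\nu=1$.*

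*The constants depend on the problem only through $K$, $\nu$ and a bound $R$ on $\|Ax_0-y\|$.*

**Proof:** For $0<t\le R$, evaluation of (16) gives
$$\Psi(t)=K\,\frac{\alpha t^\nu-\nu R^{\nu-\alpha}t^\alpha}{\alpha-\nu}\quad(\nu\neq\alpha),\qquad \Psi(t)=Kt^\alpha\Big(1+\alpha\ln\frac Rt\Big)\quad(\nu=\alpha). \tag{19}$$
This proves assertion 1.

For assertion 2, choose $\eta$ so small that $\alpha(\eta)>\nu$, or $\alpha(\eta)>1-\varepsilon$ when $\nu=1$. Choose $m$ with $\eta_k\le\eta$ for all $k>m$. By Lemma 4.3, the bound $\theta_k\le(b_k/b_{k-1})^\alpha$ holds for $k>m$, and it holds up to a factor $2$ for $k\le m$. The proof of Proposition 4.4 therefore gives $D_n\le2^m\Psi(b_n)$, and (19) applies. ∎

## 5. Sharpness of the estimates

All our examples have a Hilbert space $X$, a data space $Y=\ell^p(I)$ with $2\le p<\infty$, and a penalty
$$f(x)=\tfrac12\|x\|^2+\langle w,x\rangle+\iota_C(x). \tag{20}$$
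Here $I=\{0,\dots,n\}$ or $I=\{0,1,2,\dots\}$, and $\iota_C$ is the indicator function of a closed convex set. These spaces and penalties satisfy the hypotheses of [1, Theorem 4.9]. We write $z(m)$ for the coordinates of $z\in Y$, and $e_m$ for the standard unit vectors.

**Lemma 5.1:** *Let $A:X\to\ell^p(I)$ be bounded and linear, let $w\in X$, and let $\psi$ be an index function. For $k\in I$, let $x_k\in X$ and $\zeta_k\in Y^*$, with $\zeta_0=0$. Put*
$$z_k:=Ax_k,\qquad h_k:=\langle w,x_k\rangle,$$
$$d_k:=\langle\zeta_k,z_k\rangle-h_k,\qquad c_{ik}:=\langle\zeta_i-\zeta_k,z_i\rangle+d_k-d_i. \tag{21}$$
*Assume that, for all $k$ and all $i\ne k$,*
$$d_k\ge\|x_k\|^2,\qquad c_{ik}\ge\langle x_k,x_k-x_i\rangle,\qquad z_k(0)\ge0,\qquad h_k\ge-\psi(z_k(0)).$$
*Let $C$ be the closed convex hull of $0$ and the $x_k$, and define $f$ by (20). Then $\xi_k:=A^*\zeta_k\in\partial f(x_k)$. For $y=0$, we have $x^\dagger=0$, the function $\psi$ is a source function, and*
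$$D_k=d_k-\tfrac12\|x_k\|^2,\qquad F(x_k)-F(x^\dagger)=h_k+\tfrac12\|x_k\|^2 .$$

**Proof:** Consider the affine function $x\mapsto\langle x_k+w-\xi_k,x-x_k\rangle$. Its value at $0$ is $d_k-\|x_k\|^2$, and its value at $x_i$ is $c_{ik}-\langle x_k,x_k-x_i\rangle$. It is therefore nonnegative on $C$, which gives $\xi_k\in\partial f(x_k)$.

As $\xi_0=0$, the functions $F$ and $f$ differ by a constant. For a finite sum $x=\sum t_kx_k$ with $t_k\ge0$ and $\sum t_k\le1$, concavity yields
$$f(0)-f(x)\le-\sum t_kh_k\le\sum t_k\psi(z_k(0))\le\psi\big((Ax)(0)\big)\le\psi(\|Ax\|).$$
The resulting inequality extends to $C$ by continuity and is trivial outside $C$. It shows both that $x^\dagger=0$ and that (4) holds. The last two identities follow by substitution. ∎

### 5.1. *Prescribed residuals*

**Theorem 5.2 (Exact worst case):** *Fix an index function $\psi$, an integer $n\ge1$ and numbers $\rho_0>\dots>\rho_n>\delta\ge0$. Consider all problems satisfying (2), (4), (A.1) and (A.2), together with all runs having these residuals. Then*
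$$\sup D_n=B_n,\qquad\text{and, if }n\ge2,\qquad\sup\big(F(x_n)-F(x^\dagger)\big)=\frac{b_n}{a_{n-1}}M_{n-1}.$$
*Both suprema are unchanged if we restrict to $X=\mathbb R^{n+2}$ with the Euclidean norm, $Y=\ell^p(\{0,\dots,n\})$ with $p$ ranging over $[2,\infty)$, and penalties (20). In this restricted class,*
$$B_n\le\sup\|x_n-x^\dagger\|^2\le2B_n .$$

**Proof:** The upper bounds follow from Theorem 4.2 and, for penalties (20), from $\|x_n-x^\dagger\|^2\le2D_n$.

Given positive numbers $s_1,\dots,s_n$ with partial sums $S_k$, put
$$\bar d_k:=\psi_1-\sum_{m=1}^ka_ms_m\qquad(0\le k\le n).$$
Call $(s_k)$ *admissible* if
$$\bar d_n>0\qquad\text{and}\qquad\bar d_{k-1}\le\psi_k+b_kS_{k-1}\quad(1\le k\le n). \tag{22}$$
In Steps 1 and 2 we realize each admissible sequence by runs in the restricted class. In Step 3 we select extremal sequences.

*Step 1: a limiting configuration.* For $0\le k\le n$, define $\bar z_k\in\mathbb R^{n+1}$ by
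$$\bar z_k(0)=b_k,\qquad\bar z_k(m)=\begin{cases}b_k,&1\le m<k,\\-a_k,&m\ge\max\{k,1\}.\end{cases}$$
Let $\bar\zeta_k:=\sum_{m=1}^ks_me_m$ and $\bar h_k:=\langle\bar\zeta_k,\bar z_k\rangle-\bar d_k$. Then $\bar h_0=-\psi_1\ge-\psi_0$, and (22) gives
$$\bar h_k=b_kS_{k-1}-\bar d_{k-1}\ge-\psi_k\qquad(k\ge1).$$
The numbers $\bar c_{ik}$, formed as in (21), are
$$\bar c_{ik}=\sum_{k<m<i}(a_m+b_i)s_m\quad(i>k),\qquad\bar c_{ik}=\sum_{i<m\le k}(a_i-a_m)s_m\quad(i<k).$$
They are all positive, except that $\bar c_{k+1,k}=0$. Hence, for every sufficiently small $\varepsilon>0$,
$$\bar d_k-k\varepsilon>0,\qquad\bar c_{ik}+(i-k)\varepsilon>0\quad(i\ne k). \tag{23}$$

*Step 2: realization in $\ell^p$.* Let $\vartheta:=1-p^{-1/2}$, so that $\vartheta\to1$ and $\vartheta^{p-1}\to0$ as $p\to\infty$. Put $v_0:=(1,-1,\dots,-1)$. For $k\ge1$, let $v_k(m)$ equal $\vartheta$, $-1$ or $-\vartheta$, according as $m<k$, $m=k$ or $m>k$. Define
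$$y^\delta:=\delta(n+1)^{-1/p}(1,\dots,1),\qquad z_k:=y^\delta+\rho_k\frac{v_k}{\|v_k\|_p}.$$
Then $\|y^\delta\|_p=\delta$, $\|z_k-y^\delta\|_p=\rho_k$ and $z_k(0)>0$. Moreover, $z_k\to\bar z_k$ as $p\to\infty$.

For $k\ge1$, the norming functional of $v_k$ is
$$j_k(m)=\operatorname{sign}(v_k(m))\,|v_k(m)|^{p-1}\big/\|v_k\|_p^{p-1}, \tag{24}$$
and it tends to $-e_k$. Set
$$\zeta_k:=-\sum_{m=1}^ks_mj_m,\qquad h_k:=\max\{\bar h_k+k\varepsilon,\ -\psi(z_k(0))\}.$$
As $p\to\infty$, we have $\zeta_k\to\bar\zeta_k$ and $h_k\to\bar h_k+k\varepsilon$. The numbers $d_k$ and $c_{ik}$ of (21) thus tend to the numbers in (23), and are positive for large $p$.

For such a $p$, choose $\sigma\ge0$ with $\sigma^2<\min_kd_k$, and put
$$x_k:=\sigma e_{n+1}+\kappa e_k\in\mathbb R^{n+2},\qquad\kappa>0 .$$
These vectors are linearly independent, so there are $A$ and $w$ with $Ax_k=z_k$ and $\langle w,x_k\rangle=h_k$. We have $\|x_k\|^2=\sigma^2+\kappa^2$ and $\langle x_k,x_k-x_i\rangle=\kappa^2$ for $i\ne k$. Hence Lemma 5.1 applies when $\kappa$ is small. With $\lambda_k=s_k\rho_k^{1-r}$ and $u_k=\rho_k^{r-1}j_k$, we obtain a run with the prescribed residuals.

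Take $\sigma=0$ and let successively $\kappa\to0$, $p\to\infty$ and $\varepsilon\to0$. Then
$$D_n\to\bar d_n,\qquad F(x_n)-F(x^\dagger)\to b_nS_{n-1}-\bar d_{n-1}. \tag{25}$$
If instead $\sigma^2$ is taken close to $\min_kd_k$, then $\|x_n-x^\dagger\|^2$ comes arbitrarily close to $\min_k\bar d_k=\bar d_n$.

*Step 3: extremal step lengths.* Choose
$$S_k:=\frac{M_k-\psi_{k+1}}{\rho_k+\rho_{k+1}}\qquad(1\le k\le n-1).$$
The recursion for $M_k$ gives $M_k=\psi_k+2\rho_kS_{k-1}$; this also holds for $k=1$, as $S_0=0$. Thus
$$(\rho_k+\rho_{k+1})S_k=2\rho_kS_{k-1}+\psi_k-\psi_{k+1}>(\rho_k+\rho_{k+1})S_{k-1},$$
so $s_1,\dots,s_{n-1}$ are positive.

We claim that $\bar d_{k-1}=\psi_k+b_kS_{k-1}$ for $1\le k\le n$. This is clear for $k=1$. If it holds for some $k<n$, then
$$\bar d_k+a_kS_k=\bar d_{k-1}+a_kS_{k-1}=\psi_k+2\rho_kS_{k-1}=M_k. \tag{26}$$
Since $M_k=\psi_{k+1}+(a_k+b_{k+1})S_k$, the claim follows for $k+1$.

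In particular, $\bar d_{n-1}=\psi_n+b_nS_{n-1}=B_n$, by (15) when $n\ge2$. Every sufficiently small $s_n>0$ gives an admissible sequence, with $\bar d_n=B_n-a_ns_n$. Step 2 now proves the lower bounds for $D_n$ and for $\|x_n-x^\dagger\|^2$.

Finally, let $n\ge2$. Increase $s_{n-1}$ until $\bar d_{n-1}$ is positive but as small as we wish, and then choose $s_n$ small enough. This preserves (22), as well as the identity $\bar d_{n-1}+a_{n-1}S_{n-1}=M_{n-1}$ from (26). The second limit in (25) then approaches $b_nM_{n-1}/a_{n-1}$. ∎

We next let the residuals vary over all histories permitted by (3).

**Corollary 5.3:** *Let $\psi$ be an index function and let $0<(1+\tau)\delta<R$. Let $W(\delta)$ be the supremum of $D_{k(\delta)}$ over all runs of Algorithm 1 and all problems with source function $\psi$ and $\|Ax_0-y\|\le R$. Then*
$$\frac\eta2\,\Psi(2\delta)\le W(\delta)\le\Psi((1+\tau)\delta).$$
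*Thus $W(\delta)$ has exact order $\Psi(\delta)$. In particular, the three orders in assertion 1 of Corollary 4.6 are exact.*

**Proof:** The upper bound is (17). For the lower bound, apply Theorem 5.2 with $\rho_0=R-\delta$, $a_k=\eta^ka_0$ and $n=k(\delta)\ge1$. The resulting problems satisfy $\|Ax_0-y\|\le b_0=R$. By Lemma 4.3,
$$\frac{b_n}{2\rho_n}\prod_{j=k+1}^n\theta_j\ge\frac12\Big(\frac{b_n}{\rho_n}\Big)^\alpha\Big(\frac{\rho_n}{\rho_k}\Big)^\alpha\ge\frac12\Big(\frac{b_n}{b_k}\Big)^\alpha .$$
So $B_n$ is at least half of the quantity in (18). Since $b_k\ge\eta b_{k-1}$, we have $[t]\ge\eta\min\{t,R\}$. Concavity gives $\psi(\eta t)\ge\eta\psi(t)$, and therefore
$$B_n\ge\frac\eta2\Psi(b_n)\ge\frac\eta2\Psi(2\delta).$$
The final assertions follow from the concavity of $\Psi$ and from (19). ∎

**Remark 5.4:** The exact formulas also account for two restrictions in Section 4.

(a) For $\psi(t)=Kt$, identity (13) gives $M_k+Ka_k=\theta_k(M_{k-1}+Ka_{k-1})$. Hence
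$$B_n=K(\rho_n+\delta)\prod_{k=2}^n\frac{2\rho_{k-1}}{\rho_{k-1}+\rho_k}.$$
Take $\rho_0=R-\delta$ and $a_k=\eta_ka_{k-1}$ for a fixed sequence $(\eta_k)\subset(0,\eta]$. As $\delta\downarrow0$, we have $k(\delta)\to\infty$. Every factor exceeds $1$, and the $k$-th tends to $2/(1+\eta_k)\ge2/(1+\eta)$. Thus $B_{k(\delta)}/\delta\to\infty$, and $\varepsilon$ cannot be removed from the uniform estimate in assertion 2 of Corollary 4.6.

(b) For fixed $\delta>0$ and an index function $\psi$, the worst-case penalty excess satisfies $b_nM_{n-1}/a_{n-1}\ge2\delta\psi(2\delta)/a_{n-1}$. Under (3), this tends to infinity with $n$. A uniform bound on the penalty therefore requires stopping, although a uniform bound on the Bregman error does not.

### 5.2. *A fixed ill-posed problem*

The examples above change with $\delta$. The last result shows that the exponent $\alpha$ is also the limit for individual problems.

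**Theorem 5.5:** *Let $\eta\in(0,1)$, $\tau>1$ and $\alpha(\eta)<\beta<1$. There are $p\in[2,\infty)$, a compact operator $A:\ell^2\to\ell^p$, a penalty (20), data $y$ and a starting pair $(x_0,\xi_0)$ with the following properties. Condition (4) holds with $\psi(t)=Kt$ for some $K>0$. For $\delta_n:=\eta^n/\tau$ and $y^{\delta_n}:=y$, Algorithm 1 has runs with*
$$\|x_{k(\delta_n)}-x^\dagger\|^2=c\,(\tau\delta_n)^\beta\qquad(n\ge1),$$
*where $c>0$ does not depend on $n$.*

**Proof:** Put $q:=\eta^{\beta-1}$. Then $1<q<2/(1+\eta)$ and $\eta q=\eta^\beta<1$. The inequality $q(1+\eta)<2$ is equivalent to $\eta q(q-1)<(2-q)(1-\eta q)$. We can therefore choose $d$ with
$$\frac{\eta(q-1)}{1-\eta q}<d<\min\Big\{\frac{2-q}q,\ \frac{q-1}{1-\eta q}\Big\}. \tag{27}$$
Fix an integer $N$ so large that
$$q^N>1+d,\qquad (2-q-q^{-N})/q>d. \tag{28}$$

Let $\vartheta=1-p^{-1/2}$ as before. For $k\ge0$, define $v_k(0):=\vartheta$ and, for $m\ge1$,
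$$v_k(m):=\begin{cases}\vartheta,&k-N\le m<k,\\-1,&m=k,\\-\vartheta,&k<m\le k+N,\\0,&\text{otherwise}.\end{cases}$$
Define $j_k$ for $k\ge1$ by (24), and put
$$z_k:=\eta^k\frac{v_k}{\|v_k\|_p},\qquad s_k:=(q-1)q^{k-1},\qquad\zeta_k:=-\sum_{m=1}^ks_mj_m,\qquad d_k:=d(\eta q)^k .$$
Let $h_k:=\langle\zeta_k,z_k\rangle-d_k$, and define $c_{ik}$ by (21).

In what follows, $o(1)$ refers to $p\to\infty$ and is uniform in all indices. Each $v_k$ has at most $2N+2$ nonzero entries, so $\|v_k\|_p=1+o(1)$ and $\|j_m+e_m\|_1=o(1)$. Hence, for $m\ge1$,
$$\eta^{-i}\langle j_m,z_i\rangle=o(1)+\begin{cases}-1,&i-N\le m<i,\\1,&i\le m\le i+N,\\0,&\text{otherwise}.\end{cases} \tag{29}$$
Moreover, $\langle j_m,z_i\rangle\ge0$ for $m>i+2N$. Indeed, the two supports then meet only in the coordinate $0$, where both entries are positive.

For $i>k$, the bound $\|z_i\|\le\eta^m$ for $m\le i$ and (27) give
$$c_{ik}\ge\sum_{k<m\le i}(d_{m-1}-d_m-\eta^ms_m)\ge(\eta q)^k\big[d(1-\eta q)-\eta(q-1)\big],$$
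and the bracket is positive.

For $i<k$, put $l:=k-i$. Discarding the nonnegative terms with $m>i+2N$ and using (29), we get
$$\begin{aligned}
c_{ik}&=\sum_{i<m\le k}s_m\langle j_m,z_i\rangle-(d_i-d_k)\\
&\ge(\eta q)^i\big[q^{\min\{l,N\}}-1-d(1-(\eta q)^l)-o(1)\big].
\end{aligned}$$
If $l\le N$, the bracket is at least $q-1-d(1-\eta q)-o(1)$, by (27) and the inequalities $q^l-1\ge l(q-1)$ and $1-(\eta q)^l\le l(1-\eta q)$. If $l>N$, it is at least $q^N-1-d-o(1)$.

Finally, for $k>N$, (29) gives
$$\langle\zeta_k,z_k\rangle\ge\eta^k\Big[\sum_{m=k-N}^{k-1}s_m-s_k-o(1)q^k\Big]=(\eta q)^k\Big[\frac{2-q-q^{-N}}q-o(1)\Big].$$

By (27) and (28), we can now fix $p$ and $c\in(0,d]$ such that $c_{ik}\ge c(\eta q)^k$ for all $i\ne k$, and $h_k\ge0$ for all $k>N$. As every $z_k(0)$ is positive, there is $K>0$ with $h_k\ge-Kz_k(0)$ for all $k$.

In $X=\ell^2$, define
$$x_k:=\sqrt c\,(\eta q)^{k/2}e_k,\qquad Ae_k:=\frac{z_k}{\|x_k\|},\qquad w(k):=\frac{h_k}{\|x_k\|}.$$
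The norms $\|Ae_k\|=c^{-1/2}(\eta/q)^{k/2}$ are summable, so $A$ is compact. Since $|h_k|\le(1+d)(\eta q)^k$, we have $w\in\ell^2$. Also, $\langle x_k,x_k-x_i\rangle=\|x_k\|^2=c(\eta q)^k$ for $i\ne k$. Lemma 5.1 thus applies with $\psi(t)=Kt$.

For $y^\delta=y=0$, the points $x_k$ are produced by nIT steps with $\lambda_k=s_k\rho_k^{1-r}$ and $\rho_k=\eta^k$. When $\delta=\delta_n$, condition (3) holds for $1\le k\le n$, and $k(\delta_n)=n$. Since $x^\dagger=0$ and $\|x_n\|^2=c\eta^{\beta n}=c(\tau\delta_n)^\beta$, the proof is complete. ∎

These runs also obey the safeguard of [1], with $\eta_0=\eta(1-1/\tau)$. For the same problem, a single Tikhonov step with $\delta<\rho_1\le\tau\delta$ has squared error $O(\delta)$, by Theorem 4.2. The loss in Theorem 5.5 is therefore caused by iterating.

## 6. Conclusions

Over the class of all Banach space problems satisfying (4) with a given index function, the worst-case Bregman error of an nIT run is the explicit quantity (5). For l.s.c. uniformly convex penalties, this yields the regularization theorem of [1] with no geometric assumptions on the spaces, no lower safeguard, and no need to stop at the discrepancy index.

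The formula also shows that $\eta$ governs the accuracy as well as the number of steps. With a fixed $\eta$, the rate $O(\delta^\nu)$ is guaranteed in all Banach spaces precisely for $\nu<\alpha(\eta)$. Any fixed sequence $\eta_k\to0$ extends this to all $\nu<1$, without knowledge of $\nu$.

We have assumed throughout that the Tikhonov functionals are minimized exactly. Inexact steps, and the exact worst case for a prescribed data space or a prescribed penalty, are not treated here.

## References

[1] Machado MP, Margotti F, Leitão A. On the choice of Lagrange multipliers in the iterated Tikhonov method for linear ill-posed equations in Banach spaces. Inverse Probl Sci Eng. 2020;28:796–826.

[2] Hanke M, Groetsch CW. Nonstationary iterated Tikhonov regularization. J Optim Theory Appl. 1998;98:37–53.

[3] Jin Q, Stals L. Nonstationary iterated Tikhonov regularization for ill-posed problems in Banach spaces. Inverse Probl. 2012;28:104011.

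[4] Jin Q, Zhong M. Nonstationary iterated Tikhonov regularization in Banach spaces with uniformly convex penalty terms. Numer Math. 2014;127:485–513.

[5] Boiger R, Leitão A, Svaiter BF. Range-relaxed criteria for choosing the Lagrange multipliers in nonstationary iterated Tikhonov method. IMA J Numer Anal. 2020;40:606–627.

[6] Margotti F, Pauleti M, Rieder A. Inexact Newton regularizations with uniformly convex stability terms: a unified convergence analysis. CRC Preprint 2023/12, Karlsruhe Institute of Technology; 2023.

[7] Frick K, Grasmair M. Regularization of linear ill-posed problems by the augmented Lagrangian method and variational inequalities. arXiv:1204.0771; 2012.

[8] Jin Q, Wang W. Dual gradient flow for solving linear ill-posed problems in Banach spaces. arXiv:2209.05682; 2022.

[9] Jin Q. Convergence rates of Landweber-type methods for inverse problems in Banach spaces. arXiv:2411.09113; 2024.

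[10] Kindermann S. Convex Tikhonov regularization in Banach spaces: new results on convergence rates. J Inverse Ill-Posed Probl. 2016;24:341–350.

[11] Flemming J. A converse result for Banach space convergence rates in Tikhonov-type convex regularization of ill-posed linear equations. arXiv:1712.01499; 2017.

[12] Hofmann B, Kindermann S, Mathé P. Penalty-based smoothness conditions in convex variational regularization. arXiv:1805.01320; 2018.

[13] Sprung B, Hohage T. Higher order convergence rates for Bregman iterated variational regularization of inverse problems. arXiv:1710.09244; 2017.

[14] DeVore RA, Temlyakov VN. Some remarks on greedy algorithms. Adv Comput Math. 1996;5:173–187.

[15] Richtárik P, Qian X. Broximal gradient descent in general norms: convergence without Fejér monotonicity. arXiv:2611.24645; 2026.

[16] Drori Y, Teboulle M. Performance of first-order methods for smooth convex minimization: a novel approach. Math Program. 2014;145:451–482.

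[17] Taylor AB, Hendrickx JM, Glineur F. Exact worst-case performance of first-order methods for composite convex optimization. SIAM J Optim. 2017;27:1283–1313.

[18] Zălinescu C. Convex analysis in general vector spaces. River Edge (NJ): World Scientific; 2002.
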